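# A Symmetry Proof of #P-Hardness for Probabilistic Preference Logic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic preference logic networks (PPLNs) define distributions over rankings by means of weighted preference statements. Lukasiewicz, Martinez, and Simari proved that computing the probability of a statement in a PPLN is #P-hard. We give a three-sentence proof from #3SAT. It keeps their encoding of variables, replaces their calculation by a symmetry, and applies to every fixed network. Hardness for the probability of a world follows from the same identity. For atomic networks and queries, in which each statement is a single comparison, we also obtain their two tractability guarantees from one exact recurrence, without using results from order theory. Unless NP ⊆ BPP, approximation for fixed network size cannot be extended to arbitrary statements in either the network or the query.

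## 1 Introduction

What is known about a person's preferences is usually partial and uncertain. Suppose that a customer tends to choose tea over coffee, and coffee over milk. How likely is this customer to choose tea over milk? The PPLNs of Lukasiewicz, Martinez, and Simari [10] answer such questions by weighting each ranking according to the statements that it satisfies.

The main complexity result for this model [10, Theorem 1] says that query answering is #P-hard. Its proof places a translated 3CNF formula in the network and computes the partition function. It then solves an equation involving $e$ for the number of satisfying rankings, and converts this into a number of truth assignments. We show that these calculations disappear if the query concerns items that the network *does not mention*. The contributions are as follows:

- We prove the hardness theorem by swapping two items, and obtain it for every fixed network. The only external fact used is the #P-hardness of #3SAT.
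- We deduce the companion result on the probability of a world [10, Theorem 2].
- For atomic networks and queries, we give one exact computation that replaces both the approximation scheme and the algorithm for $k$-decomposable networks in [10]. We also show why atomicity is assumed.

Section 2 recalls the model, and Section 3 contains the hardness proofs. Section 4, which is not needed for them, treats the tractable cases. Section 5 discusses related work, and Section 6 concludes.

## 2 Preliminaries on PPLNs

We begin with the definitions of [10].

**Syntax.** Let $\mathcal{H}$ be a finite set of *items*, given as part of the input. In [10], this set is a Herbrand base; one unary predicate suffices to obtain any number of items.

**Definition 1** A *comparison* is an expression $a \succ b$ with distinct $a,b \in \mathcal{H}$. A *preference statement* is a Boolean combination of comparisons. A *PPLN* is a finite set $P$ of pairs $(F,w)$, where $F$ is a preference statement and $w$ is a real number.

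The symbol $\infty$, also allowed in [10], stands there for a sufficiently large number.

**Semantics.** A *world* $\lambda$ is a linear ordering of $\mathcal{H}$. It satisfies $a \succ b$ iff it places $a$ before $b$, and the connectives have their usual meaning. Its *weight* and *probability* are

$$\mathit{wt}_P(\lambda)=\prod_{(F,w)\in P,\ \lambda\models F} e^{w}, \qquad \Pr\nolimits_P(\lambda)=\frac{\mathit{wt}_P(\lambda)}{Z},$$

where the *partition function* $Z$ is the total weight of all worlds. For a statement $S$, we let $\Pr_P(S)=\sum_{\lambda\models S}\Pr_P(\lambda)$. Note that the empty PPLN defines the uniform distribution.

**Complexity.** Hardness refers to polynomial-time Turing reductions. Computing a probability that may be irrational means computing it to within $2^{-r}$, for $r$ given in unary. We use the following classical fact [12]: computing the number $\#\Phi$ of satisfying assignments of a CNF formula $\Phi$ with at most three literals per clause (#3SAT) is #P-hard.

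## 3 Hardness via Symmetry

The following is the main theorem. Its first sentence is Theorem 1 of [10].

**Theorem 1** *Computing $\Pr_P(S)$ from a PPLN $P$ and a preference statement $S$ is #P-hard. This remains true for every fixed $P$.*

*Proof.* Given a 3CNF formula $\Phi$ over $V_1,\dots,V_n$, take $2n$ new items $a_1,b_1,\dots,a_n,b_n$, and let $S_\Phi$ be $\Phi$ with each $V_j$ replaced by $a_j\succ b_j$. Swapping the positions of $a_j$ and $b_j$ is a bijection on worlds that flips the $j$-th of these $n$ comparisons, leaves the others unchanged, and preserves weight, since no item mentioned in $P$ moves. Hence all $2^n$ truth assignments to the comparisons are equally likely, and so

$$\Pr\nolimits_P(S_\Phi)=\#\Phi\,/\,2^n. \tag{1}$$

□

**Example 2** Let $P=\emptyset$ and $\Phi=V_1\vee\neg V_2$. The 24 orderings of $a_1,b_1,a_2,b_2$ fall into four groups, one per truth assignment, and the swaps carry any group onto any other. Three groups satisfy $S_\Phi$, so its probability is $3/4$. ■

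If the query is required to occur in the network, one can take $P=\{(S_\Phi,0)\}$, which has the same distribution as the empty network. The next theorem covers the weight-1 instances used in [10], as well as Theorem 2 of that paper.

**Theorem 2** *For PPLNs of the form $P=\{(S,1)\}$, computing the probability of a given world is #P-hard, and so is computing $\Pr_P(S)$.*

*Proof.* Let $S=S_\Phi$ over the $2n$ items above, and put $N=(2n)!$ and $q=\#\Phi/2^n$. By Equation 1 for the empty network, exactly $qN$ worlds satisfy $S$. Fix any world $\lambda$; evaluating $S$ tells us whether its weight is $1$ or $e$. We have

$$\Pr\nolimits_P(\lambda)=\frac{\mathit{wt}_P(\lambda)}{N\,(1+(e-1)q)}, \qquad \Pr\nolimits_P(S)=\frac{eq}{1+(e-1)q}.$$

Both are monotone functions of $q\in[0,1]$, with derivative at least $(e-1)/(e^2N)>1/(5N)$ in absolute value. Distinct values of $\#\Phi$ thus give probabilities at least $1/(5N2^n)$ apart. So $O(n\log n)$ bits of either probability suffice to find $\#\Phi$ by binary search. □

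## 4 Tractable Cases via Restriction

We now turn to the positive results of [10]. The idea is to discard all items that are not connected to the query.

**Definition 3** The graph $G_P$ has vertex set $\mathcal{H}$, and joins two items iff they occur in a common statement of $P$. The *scope* of a query $Q$ is the union $A$ of the components of $G_P$ that contain an item of $Q$. We write $P_A$ for the PPLN over the item set $A$ formed by the pairs of $P$ whose items lie in $A$.

**Theorem 3** *For every PPLN $P$ and every statement $Q$ with scope $A$, we have $\Pr_P(Q)=\Pr_{P_A}(Q)$.*

*Proof.* A world is specified by three free choices: an ordering $\sigma$ of $A$, an ordering $\tau$ of $\mathcal{H}\setminus A$, and the set of positions occupied by $A$. No statement of $P$ mentions items both inside and outside $A$, so the world has weight $\mathit{wt}_{P_A}(\sigma)\cdot \mathit{wt}_{P\setminus P_A}(\tau)$. The truth of $Q$ depends only on $\sigma$. Summing over the last two choices multiplies every $\mathit{wt}_{P_A}(\sigma)$ by the same positive constant, which cancels on normalization. □

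Thus any query can be answered by inspecting $|A|!$ orderings, however large $\mathcal{H}$ is. A better bound holds in the following case.

**Definition 4** A statement is *atomic* iff it is a comparison or a negated comparison, and a PPLN is *atomic* iff all its statements are. An atomic PPLN $P$ is *$k$-decomposable* iff each component of $G_P$ has at most $k$ items.

The algorithms of [10] implicitly assume atomic networks and queries, since they treat each choice of truth values for the statements as a directed graph. For the statements of $P$, all such graphs have $G_P$ as their underlying graph. Our notion of $k$-decomposability therefore agrees with Definition 10 there. Below, the numbers $e^w$ are taken as given, and arithmetic operations have unit cost.

**Theorem 4** *Let $P$ be an atomic PPLN over $h$ items, and let $Q$ be an atomic query whose scope has $s$ items. Then $\Pr_P(Q)$ can be computed exactly with $O(h+|P|+2^s s^2)$ operations. Moreover, $s\le |P|+2$, and $s\le 2k$ if $P$ is $k$-decomposable.*

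*Proof.* Write $Q$ as $a\succ b$, and find its scope $A$ by graph search. By Theorem 3, we may work in $P_A$. For distinct $x,y\in A$, let $u(x,y)$ be the product of $e^w$ over all $(F,w)\in P$ with $F$ equivalent to $x\succ y$; empty products equal 1. The weight of an ordering is the product of $u(x,y)$ over all pairs with $x$ before $y$.

For $B\subseteq A$, let $z(B)$ be the sum of these products over the orderings of $B$. Grouping orderings by their first item gives $z(\emptyset)=1$ and, for $B\neq\emptyset$,

$$z(B)=\sum_{x\in B}\ z(B\setminus\{x\})\prod_{y\in B\setminus\{x\}}u(x,y). \tag{2}$$

This yields the partition function $z(A)$ in $O(2^s s^2)$ operations. Repeating the computation with $u(b,a)$ set to 0 removes exactly the orderings that violate $Q$. The second result divided by the first is $\Pr_P(Q)$.

Finally, $A$ consists of at most two components, which together have at most $|P|$ edges. A connected graph with $m$ edges has at most $m+1$ vertices, and both bounds on $s$ follow. □

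**Example 5** Let $t$, $c$, and $m$ stand for tea, coffee, and milk, and let

$$P=\{(t\succ c,\ \ln 2),\ (c\succ m,\ \ln 3),\ (\mathit{scone}\succ \mathit{pie},\ 5)\}.$$

The query $t\succ m$ has scope $A=\{t,c,m\}$. Here $z(\{c,m\})=4$, $z(\{t,m\})=2$, and $z(\{t,c\})=3$, so $z(A)=2\cdot4+3\cdot2+1\cdot 3=17$. With $u(m,t)=0$, this becomes $2\cdot4+3\cdot1+0=11$. The answer is $11/17$. ■

**Consequences.** Since $s\le\min(h,|P|+2)$, the cost in Theorem 4 is $O(2^{|P|}h^2)$. For atomic networks and queries, this gives both guarantees of [10]:

(i) For fixed $|P|$, a deterministic exact computation replaces the fully polynomial-time randomized approximation scheme (FPRAS) of [10, Theorem 6(b)]. Rounding the inputs is harmless: if each $e^w$ is known within a factor $1+\eta$, then the answer is correct within a factor $(1+\eta)^{2|P|}$. Indeed, the numerator and denominator are sums of products of at most $|P|$ of these positive numbers.

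(ii) Since $h^2\le h^{k+1}/k$ for $h\ge2$ and $k\ge1$, the bound $O(2^{|P|}\cdot\frac{h}{k}\cdot h^k)$ of [10, Theorem 7] holds even without $k$-decomposability. With it, the cost is $O(h+|P|+4^k k^2)$, which has no exponential dependence on $|P|$.

We make no claims about the intermediate outputs of the anytime procedures in [10], which the recurrence replaces. The last theorem shows that atomicity cannot simply be dropped.

**Theorem 5** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is no FPRAS for $\Pr_P(Q)$ in either of the following cases:*

(a) *$P$ is empty and $Q$ is arbitrary.*

(b) *$P$ consists of one arbitrary weighted statement and $Q$ is atomic.*

*Proof.* (a) By Equation 1, $\Pr_\emptyset(S_\Phi)=0$ iff $\Phi$ is unsatisfiable, and a multiplicative approximation detects this.

(b) Take two further items $a,b$, and let $P=\{(S_\Phi\wedge(a\succ b),\ n+2)\}$ and $q=\#\Phi/2^n$. By Equation 1 for the empty network and $n+1$ variables, a fraction $q/2$ of the worlds have weight $e^{n+2}$; the others have weight 1. Half of all worlds satisfy $b\succ a$, and these have weight 1. Hence

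$$\Pr\nolimits_P(b\succ a)=\frac{1}{2+(e^{n+2}-1)\,q}.$$

This is $1/2$ if $\Phi$ is unsatisfiable. Otherwise $q\ge2^{-n}$, and it is at most $1/4$. An FPRAS would distinguish the two cases. □

Likewise, the empty network is 1-decomposable, so reading [10, Theorem 7] with arbitrary queries would put #3SAT in polynomial time.

## 5 Related Work

The closest work is the original proof in [10], from which we take the encoding of a variable by a pair of items. Its last step uses, without proof, that all truth assignments correspond to equally many worlds. Our observation is that this standard symmetry already proves the theorem, for any network, so the preceding calculation can be removed. This also avoids a slip in that calculation. For $p=\Pr_P(S)$, the number of satisfying worlds is $p\,(2n)!/(e-(e-1)p)$, whereas the expression printed there is negative at $p=0$. Evaluating a formula on independent fair coins is itself a familiar device in hardness proofs for probabilistic inference; see Roth [11].

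A second route to hardness is to view a conjunction of comparisons as a partial order, and to invoke the theorem of Brightwell and Winkler [2] that counting linear extensions is #P-hard. Related hardness results for Mallows and repeated insertion models appear in [8, 6]. This route leaves the difficulty inside [2], whose proof combines gadgets with counting modulo primes. The recent elementary proof by Arenas, Schild, and Subercaseaux [1] uses the hook-length formula, interpolation, and a symbolic limit. The dichotomy of Liu and Meng [7] for permutation constraints in turn reduces from counting linear extensions. These results give hardness for conjunctions of comparisons, which neither the theorem of [10] nor ours asserts.

The tools of Section 4 are also known. The factorization in Theorem 3 is a weighted form of the parallel composition rule recalled in [10], and an instance of riffled independence [5]. Equation 2 is dynamic programming over subsets in the style of Held and Karp [4], as used for linear extensions in [3]. Lukasiewicz, Martinez, Poole, and Simari [9] give exact algorithms that exploit further structure, including a cubic algorithm for chains. Our point is only that the two elementary tools suffice for the guarantees of [10].

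## 6 Summary and Outlook

In any PPLN, comparisons within disjoint pairs of unmentioned items behave as independent fair coins. This proves that query answering is #P-hard for every fixed network, and it leads directly to hardness for the probability of a world. For atomic networks and queries, restricting to the scope of the query and applying one recurrence gives exact fixed-parameter algorithms.

Our reduction uses disjunctions in the query. It would be interesting to find an equally short argument for conjunctions of comparisons, as this would be a new proof of the theorem of Brightwell and Winkler.
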